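# Lossy resets prevent spike explosions in generic spike coding networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike coding networks represent continuous signals precisely, but their instantaneous connections can make neurons excite each other without end. Thalmeier, Uhlmann, Kappen and Memmesheimer observed that resetting neurons to a fixed potential, rather than by a fixed amount, suppresses this "ping-pong effect". Here we ask whether such a network can explode at all. We consider leaky integrate-and-fire networks with decoding vectors of equal length and no firing cost, in which the neuron with the highest potential fires first.

With the conventional reset, some bounded input causes infinitely many spikes in finite time in every network that can represent all signal directions. We prove that if the reset discards any fixed positive fraction of the overshoot above threshold, explosion is possible exactly when the decoding vectors form a special closed polygon. In two or more dimensions almost no network contains one. For $N$ independent uniform decoding vectors in dimension $3\le J\le N$, with $N/J$ bounded, all avalanches have polynomial size with high probability.

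We also bound the coding error. For such random decoders, exactly tuned input and $N/J$ above a constant, the reset adds with high probability an error of order at most $(J/N)\log(N/J)$ relative to the drive.

## Author Summary

In an influential model of neural coding, a nerve cell fires when its spike improves the signal represented by the network. Small disturbances can then start a contest in which cells keep undoing each other's spikes. We show that a simple property of the cells ends the contest in almost all networks with multidimensional signals: after a spike, a cell forgets part of the charge it had in excess of its threshold. The contest can then go on forever only if the spikes fit together in an exact geometric pattern. We determine these patterns, and we show that in large random networks with many cells per signal dimension the forgotten charge costs little precision.

## Introduction

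In spike coding networks, the membrane potentials are projections of a coding error, and fast recurrent connections inform all neurons as soon as a spike has corrected it [1]. Ref. [2] extended the scheme to nonlinear dynamics and used the resulting *continuous signal coding spiking neural networks* (CSNs) as a substrate for learning.

The fast connections are also a weakness. Neurons with opposing decoding vectors excite each other, and volleys of mutually canceling spikes can take over the dynamics [1,3]. Established remedies add a firing cost [1] or make spiking stochastic [4].

The supporting information of ref. [2] reports a different one. In a pattern generation task, perturbing the dendritic weights by more than about 2% made the spike rates explode. With a "precise reset" to a fixed potential, the learned pattern was still recognizable at 20%. The authors explained that this reset leaves a neuron farther from threshold and otherwise changes the dynamics little. However, the two resets agree whenever a neuron fires exactly at threshold. A network might therefore evade the remedy by firing with smaller and smaller overshoots. Conversely, large overshoots discard charge that carries the signal.

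We first determine exactly which networks can explode, for every reset between the conventional and the precise one. Thereafter we bound the size of avalanches for the random decoders used in ref. [2]. Finally, we bound the overshoots and the coding error they cause. Throughout, we assume instantaneous fast connections, decoding vectors of equal length, zero firing cost and the firing order of ref. [2]. All proofs are given in the Supporting information.

## Results

### Spike coding networks with lossy reset

#### Network architecture

A network consists of $N$ neurons with unit decoding vectors $\mathbf\Gamma_1,\dots,\mathbf\Gamma_N\in\mathbb R^J$, the columns of a matrix $\mathbf\Gamma$. In ref. [2] these vectors have a common length $\gamma_s$. We measure signals in units of $\gamma_s$ and potentials in units of $\gamma_s^2$. The fast couplings are then $\mathbf U=\mathbf\Gamma^T\mathbf\Gamma$, and the threshold is $1/2$.

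The network starts at rest. Between spikes,

$$\dot{\mathbf V}(t)=-\lambda\mathbf V(t)+\mathbf I(t),\qquad\lambda>0. \tag{1}$$

Whenever some potential is at least $1/2$, a neuron $n$ with the highest potential fires. Its *overshoot* is $\delta=V_n-1/2$, and the potentials change by

$$\mathbf V\to\mathbf V-\mathbf U\hat{\mathbf e}_n-\alpha\delta\,\hat{\mathbf e}_n, \tag{2}$$

where $\hat{\mathbf e}_n$ is the $n$th unit vector. This is repeated at the same instant until all potentials are below threshold. The spikes at one instant form an *avalanche*.

The parameter $\alpha\in[0,1]$ is the fraction of the overshoot that is lost. The conventional reset has $\alpha=0$. The precise reset of ref. [2], which always leads to $-1/2$, has $\alpha=1$. Intermediate values are linear partial resets in the sense of ref. [5]. We call the reset *lossy* if $\alpha>0$.

#### Encoded signal and coding error

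Let $\mathbf s$ be the spike trains, let $\dot{\mathbf r}=-\lambda_s\mathbf r+\mathbf s$, and let $\mathbf y=\mathbf\Gamma\mathbf r$ be the decoded signal. We split the input into a *drive* $\mathbf v$ and a *perturbation* $\boldsymbol\xi$,

$$\mathbf I=\mathbf\Gamma^T\mathbf v+\boldsymbol\xi. \tag{3}$$

A CSN with nonlinear dendrites that encodes $\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf c$ has

$$\mathbf v=\mathbf f(\mathbf y)+\lambda_s\mathbf y+\mathbf c,\qquad\mathbf f(\mathbf x)=-\lambda_x\mathbf x+\gamma_s^{-1}\mathbf A\tanh(\gamma_s\mathbf x).$$

Optimal weights give $\boldsymbol\xi=0$. Mistuned dendritic weights give a bounded $\boldsymbol\xi$, since the dendrites saturate.

We define the *coding error* by

$$\dot{\boldsymbol\varepsilon}=-\lambda\boldsymbol\varepsilon+\mathbf v-\mathbf\Gamma\mathbf s,\qquad\boldsymbol\varepsilon(0)=0. \tag{4}$$

For $\alpha=0$ and $\boldsymbol\xi=0$ this gives the usual relation $\mathbf V=\mathbf\Gamma^T\boldsymbol\varepsilon$. In a CSN, $\mathbf x=\mathbf y+\boldsymbol\varepsilon$ is continuous and obeys $\dot{\mathbf x}=\mathbf f(\mathbf x-\boldsymbol\varepsilon)+\mathbf c-\lambda\boldsymbol\varepsilon$. A bound on $\boldsymbol\varepsilon$ thus controls both the decoding error and the deviation from the intended differential equation.

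### Explosion of the spike rate

#### An exact criterion

We say that a network *can explode* if some bounded input makes it fire infinitely many spikes in finite time, in one avalanche or in many.

A *rally* is a closed polygon $\mathbf p_1,\dots,\mathbf p_L,\mathbf p_{L+1}=\mathbf p_1$ whose edges $\mathbf p_{j+1}-\mathbf p_j=\mathbf\Gamma_{n_j}$ are decoding vectors and satisfy

$$\mathbf\Gamma_{n_j}\cdot(\mathbf p_l-\mathbf p_j)\ge0\qquad\text{for all }j,l. \tag{5}$$

In words, no vertex lies behind the starting point of any edge. Edges may repeat and cross. Two opposite vectors, an equilateral triangle and a regular pentagram are examples.

**Theorem 1.**

*(a) For $\alpha=0$, the network can explode if and only if $0$ lies in the convex hull of the decoding vectors. In that case it explodes under every bounded drive, if $\boldsymbol\xi$ is constant with all components greater than $\lambda/2$.*

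*(b) For $0<\alpha\le1$, the network can explode if and only if there is a rally. If there is none, there are an integer $B\ge2$ and a number $\eta\in(0,1]$, depending only on $\mathbf\Gamma$, such that for every locally bounded input*

$$\#\{\text{spikes in }[t,t']\}\le M\left(1+2\int_t^{t'}\big(\|\mathbf I(\tau)\|_\infty+\lambda B\big)\,d\tau\right),\qquad M=\frac{12NB^2}{\alpha\eta}. \tag{6}$$

*In particular, no avalanche has more than $M$ spikes.*

Part (a) is elementary and serves for comparison. To represent all signal directions, a network needs

$$\sigma:=\min_{|\mathbf u|=1}\big|[\mathbf\Gamma^T\mathbf u]_+\big|>0,$$

and this puts $0$ in the convex hull. With the conventional reset, every such network can therefore explode.

A rally, in contrast, requires a linear relation with nonnegative *integer* coefficients. For $J\ge2$, each of these countably many relations holds only on a set of decoders of measure zero. An arbitrarily small loss thus excludes explosion in almost every network.

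Exact tuning of the fast connections is not required. The bound (6) persists, with $4$ in place of the factor $2$, if each off-diagonal entry of $\mathbf U$ is changed by at most $1/(4M+4)$.

In a CSN the input itself grows with the spike rates. It has the form $a\mathbf U\mathbf r$ plus a bounded term, where $a=\lambda_s-\lambda_x$. This feedback does not restore the instability.

**Corollary.** *Let $0<\alpha\le1$ and $0\le a<\lambda_s$, and suppose that there is no rally. If $\mathbf I-a\mathbf U\mathbf r$ is uniformly bounded, the dynamics exist for all times and $\mathbf r(t)$ is uniformly bounded.*

This covers CSNs with bounded external input, arbitrary synaptic weights on the nonlinear dendrites, and dendro-somatic weights that stay bounded during learning.

#### Random decoders

By *random decoders* we mean independent vectors, uniform on the unit sphere, as used in ref. [2]. There are exponentially many possible spike sequences, and some of them might come exponentially close to a rally. When the dimension is proportional to the network size, this does not happen.

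**Theorem 2.** *For random decoders with $N\ge J\ge3$, with probability at least $1-2/N$ one can take $B=2N$ and $\eta=N^{-3-18N/J}$ in Equation (6). Then, for all $0<\alpha\le1$ and all locally bounded inputs, every avalanche has at most*

$$M=48\,\alpha^{-1}N^{6+18N/J}$$

*spikes.*

The input may be chosen with knowledge of the decoders. For comparison, $0$ lies in their convex hull with probability $1-2^{1-N}\sum_{k<J}\binom{N-1}{k}$ [6]. At a fixed ratio $N/J>2$, large random networks can thus explode with the conventional reset, while all their avalanches have polynomial size with the precise one.

### Precision of the code

#### Overshoots and coding error

A single spike can raise the highest potential by a full reset size. Nevertheless, even long avalanches cannot build up large overshoots, and this limits the damage to the code.

**Theorem 3.** *Let $0<\alpha\le1$.*

*(a) For all decoders and all locally bounded inputs, every overshoot is at most $4+\ln(N/\alpha)$.*

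*(b) Suppose that there is no rally, that $\sigma>0$, and that $H>0$ bounds all overshoots. If $|\mathbf v|\le\lambda X$ and $\|\boldsymbol\xi\|_\infty\le\lambda Z$, then at all times*

$$|\boldsymbol\varepsilon|\le\frac{\sqrt N}{\sigma}(1+2Z)+\phi X+\sqrt{3\phi Z\nu},\qquad\phi=\frac{\alpha H}{\alpha H+\sigma^2}. \tag{7}$$

*Here $\nu\le M(1+2X+2Z+2B)$ is the largest number of spikes in a time interval of length $1/\lambda$.*

*(c) There is an absolute constant $C$ such that random decoders with $J\ge2$ and $N\ge CJ$ have the following property with probability at least $1-2/N$. For $\boldsymbol\xi=0$ and every drive with $|\mathbf v|\le\lambda X$,*

$$|\boldsymbol\varepsilon|\le8\sqrt J+C\,\frac{\alpha J}{N}\ln\!\Big(\frac{N}{\alpha J}\Big)X\qquad\text{at all times.} \tag{8}$$

In the original units, the first term of Equation (8) is $8\gamma_s\sqrt J$. At fixed dimension and drive, the scaling $\gamma_s\propto1/N$ gives an error $O(\log N/N)$. The precise reset thus retains the $1/N$ precision of spike coding [1] up to a logarithm.

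Equation (7) also describes mistuning. For a given task, reducing $\gamma_s$ increases $X$ and $Z$ at a fixed ratio $z=Z/X$. By Theorem 1(a), with the conventional reset some perturbation of any relative size $z>0$ eventually causes an explosion. With a lossy reset,

$$\limsup_{X\to\infty}\frac{\sup_t|\boldsymbol\varepsilon(t)|}{X}\le\phi+\frac{2\sqrt N}{\sigma}z+\sqrt{6\phi Mz(1+z)}.$$

This bound is finite and continuous in $z$. The contrast agrees qualitatively with the abrupt and the gradual failure in Fig. C of ref. [2].

#### The trade-off between spike rate and precision

A smaller loss improves Equation (7) and worsens Equation (6). Both dependences on $\alpha$ are necessary, up to a logarithm.

**Proposition 4.** *Let $0<\alpha\le1$.*

*(a) Suppose that $\sigma>0$, that there is no rally, and that all neurons receive the constant input $\lambda Z$ with $Z>1/2$. Then the long-term population rate is at least*

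$$\frac{\lambda(Z-1/2)}{\alpha\,(4+\ln(N/\alpha))}.$$

*(b) There are a network with $N=3$, $J=2$, $\sigma>0$ and no rally, and an absolute constant $c>0$, with the following property. For all sufficiently large $X$, some drive with $|\mathbf v|\le\lambda X$ and $\boldsymbol\xi=0$ yields $\sup_t|\boldsymbol\varepsilon(t)|\ge c\alpha X-1$.*

The precise reset therefore does not preserve the code exactly. It can leave a relative error that no reduction of the spike size removes.

## Discussion

We have shown that the reset changes the kind of condition that governs explosion. If the overshoot is kept, any nonnegative linear relation among the decoding vectors gives a combination of potentials that spikes cannot lower. If part of it is lost, an explosion requires a periodic sequence in which every neuron fires exactly at threshold. Both the loss and the irregularity of the decoders matter: networks with exactly opposite decoding vectors can explode for every $\alpha$.

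The closest earlier work is ref. [2], which supplies the firing order, the precise reset and the numerical evidence for its effect. Ref. [1] describes the ping-pong effect, and our energy inequality starts from its observation that spikes reduce a quadratic error. Ref. [3] pictures the subthreshold region as a convex "bounding box" and explains perturbations as deformations of it. In that picture, Theorem 1(a) is the case of an empty box. To our knowledge, the criterion for lossy resets and the accompanying bounds are new.

Rigorous treatments of avalanches usually require excitation to be subcritical. The study of partial resets in ref. [5] assumes that the total excitation of a neuron is smaller than its reset. For finite irreducible abelian networks, halting on all inputs is equivalent to a production matrix of spectral radius below one [7]. Our networks have couplings of both signs and depend on the firing order. They are also exactly marginal, since $\mathbf U$ has a nonnegative null vector whenever $\sigma>0$.

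That a reset to a fixed value causes a persistent error is known for feedforward conversion of rate networks [8]. Theorem 3 shows that recurrent error correction reduces this error as the redundancy $N/J$ grows.

Two proof ideas come from the analysis of algorithms. In Theorem 2, we eliminate the unknown state by comparing repeated moves, following ref. [9], and we use the critical blocks of ref. [10]. Those works treat local search with independent weights, whereas our couplings form a dependent matrix of rank $J$. The harmonic sum behind Theorem 3(a) is modeled on the analysis of greedy cup-emptying games [11].

Our estimates hold for the worst input. The exponent in Theorem 2 is presumably far from optimal, and at the network sizes of ref. [2] the bound is not numerically useful. We do not derive the 2% threshold observed there, in simulations with a small positive firing cost, nor do we prove that learning converges. Sharp avalanche sizes and the effect of transmission delays remain open.

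## Methods

### Conventions

We write $|\cdot|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part and $\mathbf 1$ for the vector of ones. Inequalities between vectors are componentwise. Ties between highest potentials may be broken by any rule. The state at a spike time is the state after the avalanche, unless we refer to a particular spike.

A trajectory is defined until it explodes, and our estimates apply to every part of it with finitely many spikes. Since potentials are continuous between avalanches, the first spike of an avalanche has overshoot zero. The value of $C$ may change between occurrences.

### Results used from the literature

**(M1)** Every nonempty, closed, shift-invariant set of two-sided sequences over a finite alphabet contains a sequence in which every letter that occurs recurs with bounded gaps. This follows from Birkhoff's recurrence theorem [12].

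**(M2)** The projection of a uniform unit vector in $\mathbb R^J$ onto a fixed subspace of dimension $k\le J-2$ has density at most $(J/2\pi)^{k/2}$. Indeed, the maximal density is $\pi^{-k/2}G(J/2)/G((J-k)/2)$, where Euler's gamma function $G$ satisfies $G(x+\frac12)\le\sqrt x\,G(x)$.

**(M3)** The smallest singular value of a matrix of $L\le J$ random decoders is at least $1-(C\sqrt L+u)/\sqrt J$ with probability at least $1-2e^{-cu^2}$, for absolute constants $C,c>0$ ([13], Theorem 5.58).

**(M4)** For $N$ independent, identically distributed points in $\mathbb R^J$, with probability at least $1-e^{-2Nu^2}$ the empirical frequency of every half-space differs from its probability by at most $C\sqrt{J/N}+u$. This is the Vapnik–Chervonenkis bound ([14], Section 8.3) combined with the bounded differences inequality.

## References

1. Boerlin M, Machens CK, Denève S (2013) Predictive coding of dynamical variables in balanced spiking networks. PLoS Comput Biol 9: e1003258.
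2. Thalmeier D, Uhlmann M, Kappen HJ, Memmesheimer RM (2016) Learning universal computations with spikes. PLoS Comput Biol 12: e1004895. arXiv:1505.07866.
3. Calaim N, Dehmelt FA, Gonçalves PJ, Machens CK (2022) The geometry of robustness in spiking neural networks. eLife 11: e73276.
4. Rullán Buxó CE, Pillow JW (2020) Poisson balanced spiking networks. PLoS Comput Biol 16: e1008261.
5. Kirst C, Timme M (2010) Partial reset in pulse-coupled oscillators. SIAM J Appl Math 70. arXiv:0812.1786.
6. Wendel JG (1962) A problem in geometric probability. Math Scand 11: 109–111.
7. Bond B, Levine L (2016) Abelian networks II. Halting on all inputs. Selecta Math 22. arXiv:1409.0169.
8. Rueckauer B, Lungu IA, Hu Y, Pfeiffer M, Liu SC (2017) Conversion of continuous-valued deep networks to efficient event-driven networks for image classification. Front Neurosci 11: 682.
9. Etscheid M, Röglin H (2017) Smoothed analysis of local search for the maximum-cut problem. ACM Trans Algorithms 13: 25.
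10. Angel O, Bubeck S, Peres Y, Wei F (2017) Local max-cut in smoothed polynomial time. Proc 49th STOC. arXiv:1610.04807.
11. Dietz PF, Sleator DD (1987) Two algorithms for maintaining order in a list. Proc 19th STOC: 365–372.
12. Furstenberg H (1981) Recurrence in Ergodic Theory and Combinatorial Number Theory, Chapter 1. Princeton University Press.
13. Vershynin R (2012) Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing. Cambridge University Press. arXiv:1011.3027.
14. Vershynin R (2018) High-Dimensional Probability. Cambridge University Press.

# S1 Supporting information

## 1 Supporting text

### 1.1 An energy inequality

Consider $L$ consecutive spikes, fired by neurons $n_1,\dots,n_L$ at times $t_1\le\dots\le t_L$ with overshoots $\delta_1,\dots,\delta_L$. Put

$$T=t_L-t_1,\qquad Q=\int_{t_1}^{t_L}\|\mathbf I\|_\infty\,dt,\qquad\mathbf p=\sum_je^{-\lambda(t_L-t_j)}\mathbf\Gamma_{n_j}.$$

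Let $\rho_j$ be the number of later spikes of neuron $n_j$ among these $L$.

**Lemma 1.** *For $0\le\alpha\le1$,*

$$\tfrac12|\mathbf p|^2+\sum_{j=1}^L\big(1+\alpha e^{-\lambda T}\rho_j\big)\delta_j\le L\big(\tfrac12+\delta_1+Q\big). \tag{S1}$$

*Proof.* Let $\mathbf V^0$ solve Equation (1) without spikes, starting from the state just before spike 1. By the firing order, that state is at most $\frac12+\delta_1$. Hence $\mathbf V^0\le\frac12+\delta_1+Q$ on $[t_1,t_L]$.

By linearity, $\mathbf V=\mathbf V^0-\mathbf\Gamma^T\mathbf p(t)-\mathbf d(t)$. Here $\mathbf p(t)$ and $\mathbf d(t)$ start at zero and decay at rate $\lambda$. At spike $j$ they jump by $\mathbf\Gamma_{n_j}$ and $\alpha\delta_j\hat{\mathbf e}_{n_j}$, respectively. Just before this spike $V_{n_j}=\frac12+\delta_j$, so the spike changes $\frac12|\mathbf p(t)|^2$ by

$$\mathbf\Gamma_{n_j}\cdot\mathbf p(t)+\tfrac12=V^0_{n_j}-d_{n_j}-\delta_j,\qquad\text{where}\quad d_{n_j}\ge\alpha e^{-\lambda T}\sum_{i<j,\;n_i=n_j}\delta_i.$$

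Between spikes $|\mathbf p(t)|$ does not increase. Summing over $j$ gives Equation (S1). ∎

### 1.2 Spike sequences without overshoot

A *word* is a sequence $n_1\dots n_L$ of neurons, and subwords are always contiguous. For $j<l$ such that $n_j$ does not occur strictly between positions $j$ and $l$, put

$$g_{jl}=\mathbf\Gamma_{n_j}\cdot\sum_{i=j}^{l-1}\mathbf\Gamma_{n_i}.$$

The *defect* of the word is the smallest $D\ge0$ such that $g_{jl}\ge-D$ for all these pairs, and $g_{jl}\le D$ for those with $n_l=n_j$. Passing to a subword cannot increase the defect.

**Lemma 2.** *If $B$ consecutive spikes form a word of defect $D$, then*

$$\max_j\delta_j\ge D-q,\qquad q=\int_{t_1}^{t_B}\big(\|\mathbf I\|_\infty+\lambda B\big)\,dt.$$

*Proof.* Take a pair $j<l$ as above and let $n=n_j$. Just before spike $l$,

$$V_n=\big(-\tfrac12+(1-\alpha)\delta_j\big)e^{-\lambda(t_l-t_j)}-\sum_{j<i<l}U_{nn_i}e^{-\lambda(t_l-t_i)}+\int_{t_j}^{t_l}e^{-\lambda(t_l-t)}I_n\,dt.$$

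Since $|U_{nm}|\le1$, $U_{nn}=1$ and $1-e^{-u}\le u$, this has the form

$$V_n=\tfrac12-g_{jl}+\delta'+q',\qquad0\le\delta'\le\delta_j,\quad|q'|\le q.$$

The firing order gives $V_n\le\frac12+\delta_l$, so $g_{jl}\ge-\delta_l-q$. If $n_l=n$, then $V_n\ge\frac12$, so $g_{jl}\le\delta_j+q$. ∎

**Lemma 3.** *If there is no rally, there are $B\ge2$ and $\eta\in(0,1]$ such that all words of length $B$ have defect at least $\eta$.*

*Proof.* There are finitely many words of each length. If the conclusion fails, there are thus words of defect zero of every length. By compactness, there is a two-sided sequence all of whose finite subwords have defect zero. The set of such sequences is closed and shift-invariant. By (M1), we may choose one whose letters recur with bounded gaps. Let $S$ be its set of letters.

Define $\mathbf p_0=0$ and $\mathbf p_{l+1}=\mathbf p_l+\mathbf\Gamma_{n_l}$ for $l\in\mathbb Z$. Fix $n\in S$. As the defects vanish, $\mathbf\Gamma_n\cdot\mathbf p_l$ has the same value at all $l$ with $n_l=n$, and it has at least that value elsewhere. This is Equation (5).

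Since the gaps are bounded, $\mathbf\Gamma_n\cdot\mathbf p_l$ takes finitely many values for each $n\in S$. The points $\mathbf p_l$ lie in the span of these $\mathbf\Gamma_n$, so they also take finitely many values. Two of them coincide, and the edges between them form a rally. ∎

### 1.3 The explosion criterion (Theorem 1)

**Conventional reset.** Suppose that $\mathbf\Gamma\mathbf w=0$ with $\mathbf w\ge0$ and $\sum_nw_n=1$. Neither spikes nor the drive affect $\mathbf w\cdot\mathbf V$, which relaxes to $\mathbf w\cdot\boldsymbol\xi/\lambda>\frac12$. After a completed avalanche, however, all potentials are below $\frac12$. So the network explodes.

If $0$ is not in the convex hull, there are a unit vector $\mathbf u$ and $c>0$ with $\mathbf u\cdot\mathbf\Gamma_n\ge c$ for all $n$. For the first $L$ spikes, Lemma 1 gives $\frac12(cLe^{-\lambda T})^2\le L(\frac12+Q)$. This bounds $L$ on every bounded time interval.

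**A rally permits explosion.** Continue the rally periodically and put

$$V^{(j)}_n=\tfrac12-\mathbf\Gamma_n\cdot\mathbf p_j+\min_l\mathbf\Gamma_n\cdot\mathbf p_l.$$

Then $\mathbf V^{(j)}\le\frac12$ and $\mathbf V^{(j+1)}=\mathbf V^{(j)}-\mathbf U\hat{\mathbf e}_{n_j}$. By Equation (5), $V^{(j)}_{n_j}=\frac12$. In the state

$$\tilde{\mathbf V}^{(j)}=\mathbf V^{(j)}-2^{-j}(\mathbf 1-\hat{\mathbf e}_{n_j}),$$

only neuron $n_j$ is at threshold. It fires without overshoot. The resulting state is strictly subthreshold and differs from $\tilde{\mathbf V}^{(j+1)}$ by at most $2^{-j}$ in each component.

Choose the input so that $\mathbf V$ moves linearly from rest to $\tilde{\mathbf V}^{(1)}$ in unit time, and after spike $j$ moves linearly to $\tilde{\mathbf V}^{(j+1)}$ in time $2^{-j}$. No threshold is reached before the end of a segment. The input $\dot{\mathbf V}+\lambda\mathbf V$ is bounded, and infinitely many spikes occur before time 2.

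**Without a rally, Equation (6) holds.** Take any $B,\eta$ with the property in Lemma 3. Consider a closed time interval on which $\int(\|\mathbf I\|_\infty+\lambda B)\,dt\le\frac12$. Suppose that it contains at least $PB$ spikes, and apply Lemma 1 to the first $PB$. We have $\delta_1=0$ and

$$e^{\lambda T}\big(\tfrac12+Q\big)\le e^{\lambda T}(1-\lambda T)\le1.$$

Therefore

$$\alpha\sum_j\rho_j\delta_j\le PB. \tag{S2}$$

Divide these spikes into $P$ consecutive blocks of length $B$, and put $R=\lceil4B/(\alpha\eta)\rceil\le5B/(\alpha\eta)$. The values $q$ of the blocks sum to at most $\frac12$, so at most $1/\eta$ blocks have $q>\eta/2$. At most $NR$ blocks contain a spike with $\rho_j<R$.

By Lemma 2, each remaining block contributes at least $\alpha R\eta/2\ge2B$ to the left side of Equation (S2). Hence $2(P-1/\eta-NR)\le P$, that is,

$$P\le\frac2\eta+2NR\le\frac{11NB}{\alpha\eta}.$$

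Allowing for one incomplete block, the interval contains at most $M$ spikes. Any $[t,t']$ is covered by at most $1+2\int_t^{t'}(\|\mathbf I\|_\infty+\lambda B)\,d\tau$ such intervals. This proves Equation (6). ∎

**Perturbed fast couplings.** A change of the off-diagonal couplings acts as an input pulse after each spike. Lemmas 1 and 2 remain valid if the sizes of these pulses are added to $Q$ and $q$. Suppose that each has size at most $1/(4M+4)$. On an interval with $\int(\|\mathbf I\|_\infty+\lambda B)\,dt\le\frac14$, the first $\lfloor M\rfloor+1$ spikes would add at most $\frac14$. The preceding argument shows that there cannot be that many. This gives Equation (6) with the factor $4$.

### 1.4 Networks with slow feedback (Corollary)

Let $\dot{\boldsymbol\zeta}=-\lambda\boldsymbol\zeta+\boldsymbol\xi$. Let $\mathbf d\ge0$ be the lost charge, which decays at rate $\lambda$ and jumps by $\alpha\delta\hat{\mathbf e}_n$ at a spike of neuron $n$. Both start at zero at time 0. Equations (1)–(4) give

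$$\mathbf V=\mathbf\Gamma^T\boldsymbol\varepsilon+\boldsymbol\zeta-\mathbf d. \tag{S3}$$

If $\|\boldsymbol\xi\|_\infty\le\lambda Z$, then $\|\boldsymbol\zeta\|_\infty\le Z$. A spike of neuron $n$ changes $|\boldsymbol\varepsilon|^2$ by

$$1-2\mathbf\Gamma_n\cdot\boldsymbol\varepsilon=2(\zeta_n-d_n-\delta)\le2Z. \tag{S4}$$

For $a=0$, the Corollary follows from Equation (6). For $a>0$, take $\mathbf v=a\mathbf y$ and $\boldsymbol\xi=\mathbf I-a\mathbf U\mathbf r$. Put $\lambda_x=\lambda_s-a>0$ and

$$\Psi=|\mathbf y+\boldsymbol\varepsilon|^2+\kappa|\boldsymbol\varepsilon|^2,\qquad\kappa=(\lambda_x+\lambda)/a.$$

Between spikes the mixed terms in the derivative cancel, and

$$\dot\Psi=-2\lambda_x|\mathbf y|^2-2(1+\kappa)\lambda|\boldsymbol\varepsilon|^2\le-c\Psi$$

for some $c>0$. A spike leaves $\mathbf y+\boldsymbol\varepsilon$ unchanged, so it raises $\Psi$ by at most $2\kappa Z$.

Stop the trajectory at any finite time after finitely many spikes, possibly within an avalanche. Let $\Psi^*$ be the supremum of $\Psi$ until then. On this part of the trajectory $\|\mathbf I\|_\infty\le C(1+\sqrt{\Psi^*})$. By Equation (6), the number of spikes in any unit time interval obeys a bound of the same form. Thus

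$$\Psi^*\le2\kappa Z\sup_t\sum_{t_j\le t}e^{-c(t-t_j)}\le C\big(1+\sqrt{\Psi^*}\big).$$

The constant does not depend on the stopping point. So $\Psi$ and $\mathbf I$ are uniformly bounded. Equation (6) now excludes explosion and bounds $\mathbf r$. ∎

### 1.5 Avalanches for random decoders (Theorem 2)

By Section 1.3, it suffices to show that with probability at least $1-2/N$ all words of length $2N$ have defect at least $\eta=N^{-3-18N/J}$.

**Conditioning of the decoders.** Put $K=\lfloor J/2\rfloor$, so that $J/3\le K\le J-2$, and put $\omega=N^{-2}J^{-1/2}$. Let $\mathcal G$ be the event that each decoder has distance at least $\omega$ from the span of any $K-1$ others.

Condition on those others, and apply (M2) to a $K$-dimensional subspace orthogonal to them. One such requirement fails with probability at most $(2\omega)^K(J/2\pi)^{K/2}\le N^{-2K}$. There are at most $N^K$ requirements, so $\mathcal G$ fails with probability at most $1/N$. On $\mathcal G$, any $k\le K$ decoders span a parallelepiped of volume at least $\omega^k$.

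**Critical words.** Following ref. [10], call a word *critical* if its length is at least twice its number $h$ of distinct letters, and no nonempty proper subword has this property. Every word of length $2N$ contains a critical word. Deleting the last letter shows that a critical word has length exactly $2h$.

A word with two equal adjacent letters has defect at least 1. We therefore fix a critical word without such a pair, so $h\ge2$. Write it as

$$m_1u_1\,m_2u_2\cdots m_hu_h,$$

where the $m_i$ mark the first occurrences of the letters and the $u_i$ are possibly empty words. Then $u_1$ is empty, and the lengths $|u_i|$ sum to $h$.

Let $S_i$ be the set of letters of $u_i$ other than $m_i$. For $i\ge2$, the proper subword $m_iu_i$ has $|S_i|+1$ distinct letters. Criticality gives $1+|u_i|<2(|S_i|+1)$, so $|u_i|\le2|S_i|$. Choose subsets $S_i'\subseteq S_i$ of size $k_i=\min(|S_i|,K)$. Then

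$$\sum_ik_i\ge\frac KN\sum_i|S_i|\ge\frac{Jh}{6N}. \tag{S5}$$

**Probability of a small defect.** Reveal $\mathbf\Gamma_{m_1},\dots,\mathbf\Gamma_{m_h}$ in this order. For $n\in S_i'$, let $l$ be the position of its first occurrence in $u_i$, and let $j$ be that of its preceding occurrence. The first occurrence of $m_i$ lies between them. Hence $g_{jl}$ is a positive integer multiple of $\mathbf\Gamma_n\cdot\mathbf\Gamma_{m_i}$ plus a function of the decoders revealed before step $i$.

A defect below $\eta$ thus confines each of these $k_i$ scalar products to an interval of length $2\eta$ that is known before step $i$. It is also known by then whether the decoders in $S_i'$ span a volume of at least $\omega^{k_i}$. If they do, (M2) and a linear change of variables bound the conditional probability of the $k_i$ constraints by

$$\left(\frac{2\eta}{\omega}\sqrt{\frac J{2\pi}}\right)^{k_i}\le(\eta N^3)^{k_i}=N^{-18Nk_i/J}.$$

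Multiply these bounds and use Equation (S5). The probability that $\mathcal G$ holds and our word has defect below $\eta$ is at most $N^{-3h}$. There are $N^{2h}$ words of length $2h$. The total failure probability is therefore at most $1/N+\sum_{h\ge2}N^{-h}\le2/N$. ∎

### 1.6 Size of the overshoots (Theorem 3(a))

Define

$$\beta_L=\max_{n_1,\dots,n_L}\Big[1-\frac1L\Big|\sum_{j=1}^L\mathbf\Gamma_{n_j}\Big|^2\Big]_+\le1,\qquad L_0=\lceil3N/\alpha\rceil,\qquad\Sigma=\sum_{L=2}^{L_0}\frac{\beta_L}{L-1}.$$

**Lemma 4.** *For $0<\alpha\le1$, every overshoot is at most $\frac32+\Sigma$.*

Since $\Sigma\le1+\ln(3N/\alpha)$, this implies Theorem 3(a).

*Proof.* It suffices to consider a spike whose overshoot $\delta^*$ is at least as large as all earlier ones in its avalanche. Number the overshoots in the avalanche backwards from it, as $\delta^{(1)}=\delta^*,\delta^{(2)},\dots$. Let $\bar\delta_L$ be the mean of the first $L$ in this list. Lemma 1 with $T=Q=0$, applied to these $L$ spikes, gives

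$$L\bar\delta_L\le\sum_j(1+\alpha\rho_j)\delta_j\le L\big(\delta^{(L)}+\beta_L/2\big). \tag{S6}$$

For $L\ge2$, insert $\delta^{(L)}\ge\bar\delta_L-\beta_L/2$ into $L\bar\delta_L=(L-1)\bar\delta_{L-1}+\delta^{(L)}$. This yields

$$\bar\delta_L\ge\bar\delta_{L-1}-\frac{\beta_L}{2(L-1)}.$$

For every $L\le L_0$ in the list, we obtain

$$\delta^{(L)}\ge\bar\delta_L-\tfrac12\ge\delta^*-g,\qquad g=(1+\Sigma)/2.$$

If $\delta^*\le g$, we are done. Otherwise all these overshoots are positive. The first spike of the avalanche is then not among them, so the list has more than $L_0$ entries.

Among the last $L_0$ spikes, let neuron $n$ fire $k_n$ times. By the Cauchy–Schwarz inequality,

$$\sum_j\rho_j=\sum_n\binom{k_n}2\ge\frac{L_0}2\Big(\frac{L_0}N-1\Big),$$

so $\sum_j(1+\alpha\rho_j)\ge2L_0$. Equation (S6) now gives $2(\delta^*-g)\le\delta^*+\frac12$, that is, $\delta^*\le\frac32+\Sigma$. ∎

### 1.7 The coding error (Theorem 3(b,c))

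**General decoders.** Put

$$\Phi=|\boldsymbol\varepsilon|^2+\frac{|\mathbf d|^2}{\alpha H},\qquad b=\frac{\sqrt N}{\sigma}\Big(\frac12+Z\Big).$$

A spike of neuron $n$ raises the second term of $\Phi$ by $(\delta/H)(2d_n+\alpha\delta)\le2d_n+\delta$. By the equality in Equation (S4), it raises $\Phi$ by at most $2Z$. Between spikes, $\dot\Phi=-2\lambda\Phi+2\boldsymbol\varepsilon\cdot\mathbf v$.

Outside avalanches $\mathbf V\le\frac12$, so Equation (S3) gives

$$\sigma|\boldsymbol\varepsilon|\le\big|[\mathbf\Gamma^T\boldsymbol\varepsilon]_+\big|\le|\mathbf d|+\sigma b.$$

Hence $\Phi\ge[|\boldsymbol\varepsilon|-b]_+^2\,\big(1+\sigma^2/(\alpha H)\big)$, which means

$$|\boldsymbol\varepsilon|\le b+\sqrt{\phi\Phi}. \tag{S7}$$

Let $Y$ be the supremum of $\sqrt\Phi$ over a bounded time interval starting at 0. It is finite by Theorem 1. Integrating the evolution of $\Phi$ gives

$$Y^2\le\big(b+\sqrt\phi\,Y\big)X+\frac{2Z\nu}{1-e^{-2}}\le\sqrt\phi\,XY+bX+3Z\nu.$$

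It follows that

$$Y\le\sqrt\phi\,X+b/\sqrt\phi+\sqrt{3Z\nu},$$

since any larger $Y$ would satisfy $Y(Y-\sqrt\phi\,X)>bX+3Z\nu$. Inserting this into Equation (S7) proves Equation (7). The bound on $\nu$ is Equation (6). ∎

**Random decoders.** Almost surely there is no rally. We estimate $\sigma$ and $H$.

For a unit vector $\mathbf u$, the variable $(\mathbf\Gamma_n\cdot\mathbf u)^2$ has mean $1/J$ and second moment at most $3/J^2$. The Paley–Zygmund inequality and symmetry give

$$\Pr\big(\mathbf\Gamma_n\cdot\mathbf u\ge1/(2\sqrt J)\big)\ge3/32.$$

Apply (M4) with $u=1/64$ and $N/J$ sufficiently large. With probability at least $1-1/N$, for every $\mathbf u$ at least $N/16$ decoders satisfy this inequality. Then

$$\sigma^2\ge\frac N{64J}. \tag{S8}$$

Next apply (M3), with $cu^2=3L\ln(eN/L)$, to all sets of $L\le J$ decoders. There are at most $(eN/L)^L$ sets of size $L$. The total failure probability is at most $\sum_{L\le J}2(eN/L)^{-2L}\le1/N$. The count vector of a word of length $L$ has at most $L$ nonzero entries and squared norm at least $L$. Outside the failure event we therefore have

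$$\beta_L\le C\sqrt{L\ln(eN/L)/J}\qquad\text{for all }L\le J.$$

Put $\Lambda=\ln(eN/J)$ and $L_1=J/\Lambda$. For $L\le L_1$ we have $\ln(eN/L)\le\Lambda\,(2+\ln(L_1/L))$, and thus $\beta_L\le C(L/L_1)^{1/4}$. These terms contribute at most a constant to $\Sigma$. The remaining terms contribute at most $C+\ln(L_0/L_1)$, because $\beta_L\le1$. By Lemma 4 we may take

$$H=C\ln\frac N{\alpha J}.$$

Equation (7) with $Z=0$, the bound $\phi\le\alpha H/\sigma^2$ and Equation (S8) now give Equation (8). ∎

### 1.8 Lower bounds (Proposition 4)

**Spike rate.** Take $\mathbf w$ as in Section 1.3. Between avalanches, $\mathbf w\cdot\mathbf V$ is at most $\frac12$ and increases at a rate of at least $\lambda(Z-\frac12)$. A spike lowers it by $\alpha w_n\delta\le\alpha(4+\ln(N/\alpha))$. The number of spikes up to time $t$ is therefore at least

$$\frac{\lambda(Z-\frac12)t-\frac12}{\alpha\,(4+\ln(N/\alpha))}.$$

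**Coding error.** Choose unit vectors in the plane with

$$\mathbf\Gamma_1\cdot\mathbf\Gamma_2=-\tfrac34,\qquad\mathbf\Gamma_3=-\sqrt2\,(\mathbf\Gamma_1+\mathbf\Gamma_2).$$

They span the plane positively, so $\sigma>0$. They satisfy no nontrivial integer relation, so there is no rally.

Since $\mathbf\Gamma_1$ and $\mathbf\Gamma_2$ are independent, the drive can steer $V_1$ and $V_2$ freely. Starting from rest, and again after each avalanche, move them linearly to $(\frac12,\frac12)$ in time $\tau\le1/\lambda$. One of the two neurons fires, and the other follows with overshoot $\frac34$. Their potentials end at $\frac14$ and $\frac14-\frac34\alpha$.

Throughout, $V_1+V_2\ge-\frac14$. Equation (S3) then gives $V_3\le-\sqrt2\,(V_1+V_2)<\frac12$, so neuron 3 never fires. The drive satisfies $|\mathbf v|\le C/\tau$. For $X\ge C$ we may thus take $\tau=C/(\lambda X)$.

Each avalanche adds $3\alpha/4$ to $d_1+d_2$. Just after the avalanches, this sum converges to

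$$\frac{3\alpha/4}{1-e^{-\lambda\tau}}\ge\frac{3\alpha X}{4C}.$$

Finally, $|\boldsymbol\varepsilon|\ge(\mathbf\Gamma_1+\mathbf\Gamma_2)\cdot\boldsymbol\varepsilon=V_1+V_2+d_1+d_2\ge d_1+d_2-\frac14$, which proves the claim. ∎
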